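# How Many Times Can Groups Be Reshuffled? Inference for Repeated Group Interaction Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many experiments, $N$ participants interact in random groups of size $M$, are regrouped, and interact again, for $T$ rounds. Each participant can carry the influence of past groupmates into new groups. We ask how many rounds design-based inference can tolerate when this carryover is unrestricted, and find three sharp thresholds. With a fixed number of sessions, the usual session-clustered interval covers the population average marginalized effect for up to $\frac14\log_M N$ rounds. Discarding participants whom anyone has reached by two routes extends this to $\frac12\log_M N$ rounds, beyond which no design permits root-$N$ inference. A butterfly schedule keeps the effect estimable for up to $\log_M N$ rounds and attains the minimax rate over all designs. The main tool is a central limit theorem for arbitrary bounded interaction rules: a session total is approximately normal whenever its standard deviation is large relative to $M^T$.

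**Keywords:** *Interference, Random Rematching, Carryover, Marginalized Exposure Effects, Design-Based Inference, Few Clusters*

## 1 Introduction

Experiments on cooperation, bargaining and deliberation often re-form their groups after every round. Laboratory economists call this the "strangers" design (Andreoni and Croson, 2008). It imitates a large society in which people keep meeting new partners.

How to analyze such data is a long-standing concern (Fréchette, 2012). Influence travels along chains of encounters, so cautious analysts reduce each session to one observation. Few observations then remain. Permutation tests can test the null of no effect (Holt and Sullivan, 2023), but a $t$-interval for an average effect relies on the session means being approximately normal (Ibragimov and Müller, 2010). It is also unclear whether a session of limited size reproduces the society it is meant to imitate.

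For a single round, Fu, Samii and Wang (2026; henceforth FSW) let outcomes depend arbitrarily on group membership. They show that the difference in means targets a population average marginalized effect (PAME), and they advise clustering at the level of the inputs to the potential outcomes. Li et al. (2019) and Basse et al. (2024) also study groups that are formed once. With regrouping, the number of inputs is multiplied by $M$ in each round, and the inputs of different participants no longer form clusters. This paper asks for how many rounds the PAME can still be learned.

The answer depends on $K=M^T$. We first prove that a session total with standard deviation $s$ is within $C(K/s)^{2/5}$ of normal, where $C$ depends only on $M$. We then give necessary and sufficient conditions for session-clustered intervals to be valid. Finally, we bound what any estimator or design can achieve.

The closest general tools are dependency-graph limit theorems, such as that of Janson (1988); see Aronow and Samii (2017) for their use under interference. Given the schedule of a large session, the dependency graph here has degree of order $K^2$. These theorems therefore require at least $K^2=o(s)$. Our condition $K=o(s)$ allows twice as many rounds and cannot be relaxed to $K=O(s)$.

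A session is also a mean-field particle system. Graham and Méléard (1997) bound the distance to the infinite system by the probability of a loop in an interaction graph, and our bias bound uses their idea. Fluctuation theorems in that literature fix the time horizon or impose regularity on the dynamics (Del Moral and Rio, 2011; Bourguin and Spiliopoulos, 2026). We let the horizon grow and assume only boundedness.

Section 2 describes the setting and Section 3 the estimands and estimators. Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

## 2 Inferential settings

### 2.1 Experimental designs

Let $\mathcal U$ be a population of $n$ units and fix $M\ge2$. A *design* draws a simple random sample of $N$ units, in random order, and splits it into arms $z\in\{0,1\}$. In each of $T\ge1$ rounds it forms groups of size $M$ within the arms, by any rule. The list of groups is the *schedule*. Two designs receive special attention.

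**Design Case R: Random regrouping.** Each arm consists of $L\ge2$ sessions of $S$ participants, where $M$ divides $S$ and $N=2LS$. In every round, each session is partitioned uniformly at random, independently of everything else.

**Design Case B: Butterfly regrouping.** Each arm consists of $L$ sessions of $K=M^T$ participants, so $N=2LK$. The members of a session are labeled by $\{1,\dots,M\}^T$. In round $t$, those whose labels agree outside coordinate $t$ form a group.

The second schedule is the communication pattern of the fast Fourier transform. Aliprantis, Camera and Puzzello (2006) use a related recursive construction in matching theory.

### 2.2 Potential outcomes

Participant $i$ starts with the *history* $H_i^0$, her identity in $\mathcal U$. If her group in round $t$ is $\mathcal A$, her history becomes
$$H_i^t=\big(H_i^{t-1};\ \{H_j^{t-1}:j\in\mathcal A,\ j\ne i\}\big).$$
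A round-$t$ history is thus a tree whose $M^t$ leaves are units. We call $i$ its *owner*. A history is *fresh* if its leaves are distinct, so that nobody reaches the owner by two routes.

Each round-$T$ history $h$ has fixed potential outcomes $Y(0,h)$ and $Y(1,h)$. In arm $z$ we observe $Y_i=Y(z,H_i^T)$. This covers final-round outcomes and averages over rounds, with any form of learning or contagion through the groups.

**Assumption 1.** $Y(z,h)\in[0,1]$ for all $z$ and $h$.

We maintain this assumption throughout.

### 2.3 Illustrations

Take $M=2$. In a randomly regrouped session of 1,024 people, Lemma 3 below shows that on average about 86% of histories are fresh after five rounds, and 6% after seven.

Rotation protocols (Kamecke, 1997) stop a participant from influencing her own future partners, but they do not keep histories fresh. Suppose $a_i$ meets $b_{i+t}$ in round $t$. By round three, $a_{i+1}$ has reached $a_i$ through both $b_{i+2}$ and $b_{i+3}$.

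In Design Case B every history is fresh. After round $t$, its leaves are the $M^t$ participants whose labels agree with the owner's beyond coordinate $t$.

## 3 Estimands and estimators

### 3.1 Estimands

Let $\mu(z)$ be the average of $Y(z,h)$ over all fresh histories, and define
$$\tau_{\rm PAME}=\mu(1)-\mu(0).$$
For $T=1$ this is the estimand of FSW. It does not depend on the session size or the schedule.

In Design Case R, let $\mu_S(z)$ be the expected outcome of a participant in arm $z$. The *session effect* is $\tau_S=\mu_S(1)-\mu_S(0)$. It is the relevant target when sessions of size $S$ are themselves of interest.

Let $F_i$ indicate that $H_i^T$ is fresh, and put $q=E F_i$. The schedule determines $F_i$. Given any schedule with $F_i=1$, the history $H_i^T$ is uniform over fresh histories. Together with Lemma 3, this gives, in arm $z$,
$$E[F_iY_i]=q\,\mu(z),\qquad |\tau_S-\tau_{\rm PAME}|\le2(1-q)\le 2K^2/S. \tag{1}$$
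The PAME is therefore the effect of treatment when a very large population is regrouped at random.

### 3.2 Estimators

The *plain* session mean averages all outcomes in a session. The *fresh* session mean averages those with $F_i=1$, and is zero if there are none. For either choice, let $D_\ell$ be the mean of the $\ell$th treated session minus that of the $\ell$th control session. Set
$$\hat\tau=\frac1L\sum_\ell D_\ell,\qquad \hat V=\frac{\sum_\ell(D_\ell-\hat\tau)^2}{L(L-1)},\qquad CI=\hat\tau\pm t_{L-1,1-\alpha/2}\sqrt{\hat V}.$$

As in FSW, we need a nondegeneracy condition. Let $w_i=1$ for the plain mean and $w_i=F_i/q$ for the fresh mean. Let $W_z=\sum_i w_i(Y_i-E[w_iY_i])$, summed over one session in arm $z$.

**Assumption 2.** For the weights in use, $(\operatorname{Var}W_1+\operatorname{Var}W_0)/S$ is bounded away from zero.

## 4 Theory

The first result is a finite-sample statement about one session.

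**Theorem 1 (Normal approximation).** *Draw $S$ participants from $\mathcal U$ with replacement and regroup them at random for $T$ rounds. Let $y$ be any function of a history with $|y|\le1$, and put $W=\sum_i y(H_i^T)$ and $s^2=\operatorname{Var}W$. Then $s^2\le2KS$. If $s>0$, then*
$$\sup_x\left|P\Big(\frac{W-EW}{s}\le x\Big)-\Phi(x)\right|\le C\Big(\frac Ks\Big)^{2/5},$$
*where $C$ depends only on $M$.*

The condition $K=o(s)$ is the one that would suffice for independent clusters of size $K$. Here it suffices even when $K\gg\sqrt S$, where almost every pair of histories overlaps.

The remaining results use the sparse-sampling regime of FSW: $M$ is fixed, $N\to\infty$ and $N^2/n\to0$. The number of rounds may vary with $N$, subject to $K\le N$. In Design Case R, $L$ is fixed and $K\le S$. (For larger $K$, no history can be fresh.) Along a sequence of designs, an interval is *valid* if its coverage tends to $1-\alpha$ for every sequence of populations satisfying Assumptions 1 and 2.

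**Theorem 2 (Session-clustered inference).** *In Design Case R:*

*(a) the plain interval is valid for $\tau_S$ if and only if $K^2/S\to0$;*

*(b) the plain interval is valid for $\tau_{\rm PAME}$ if and only if $K^4/S\to0$;*

*(c) the fresh interval is valid for $\tau_{\rm PAME}$ if and only if $K^2/S\to0$.*

*When a condition fails, the interval undercovers along a subsequence for some sequence of populations.*

The next theorem concerns all methods. Fix a set of $\lfloor n/2\rfloor$ units. Let $\chi(h)=1/2$ if the owner of $h$ belongs to this set, and $\chi(h)=0$ otherwise.

**Theorem 3 (Limits on all methods).**

*(a) Take any design and $\alpha<1/2$. Suppose an interval has asymptotic coverage at least $1-\alpha$ for $\tau_{\rm PAME}$ along all sequences of populations with $Y(0,\cdot)=\chi$. Then there is $c>0$ such that, in the interference-free population $Y(1,\cdot)=Y(0,\cdot)=\chi$, its length exceeds $cK/N$ with probability at least $c$ for large $N$.*

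*(b) Take Design Case R and fix $\eta\in(0,1)$. If $K^2\le(1-\eta)(M+1)S\log S$, the fresh estimator is consistent for $\tau_{\rm PAME}$, uniformly over populations. If $K^2\ge(2+\eta)(M+1)S\log S$, no estimator is.*

*(c) For any design and estimator, and for large $N$, some population has*
$$P\Big(|\hat\tau-\tau_{\rm PAME}|\ge\tfrac1{40}\sqrt{K/N}\Big)\ge\tfrac14 .$$
*In Design Case B, the plain estimator is unbiased for $\tau_{\rm PAME}$ and has variance at most $(1+o(1))K/N$. The coverage of its interval tends to $1-\alpha$ whenever $L\operatorname{Var}D_1\to\infty$.*

Part (a) rules out intervals of length $O_P(N^{-1/2})$ once $K\gg\sqrt N$, even if interference happens to be absent. Random regrouping with fresh means therefore reaches the limit for root-$N$ inference over all designs. Each round multiplies $K^2$ by at least four, so for small $\eta$ part (b) leaves at most one value of $T$ undecided.

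| Design and estimator | Target | Goal | Threshold for $T$, to leading order |
|---|---|---|---|
| R, plain | $\tau_{\rm PAME}$ | valid interval | $\frac14\log_MN$ |
| R, plain | $\tau_S$ | valid interval | $\frac12\log_MN$ |
| R, fresh | $\tau_{\rm PAME}$ | valid interval | $\frac12\log_MN$ |
| R, best estimator | $\tau_{\rm PAME}$ | consistency | $\frac12\log_MN$ |
| Best design (B) | $\tau_{\rm PAME}$ | consistency | $\log_MN$ |

*Table 1. Summary of the thresholds.*

### 4.1 Sketch of the argument

*Step 1: variance inequalities.* We encode the schedule by independent permutations. Swapping two entries of one permutation affects at most $2K$ histories. This gives a first-order and a second-order variance inequality. The first is an analogue of the variance drop lemma (Madiman and Barron, 2007). We prove both using the random transposition semigroup, a device we take from Carlen, Lieb and Loss (2006).

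*Step 2: a round-by-round representation.* Projecting backward in time writes $W$ as a sum of one term per participant and one term per group. Backward linearization is standard for particle systems. We project under the actual law of the finite session, so that histories with repeated leaves need not be rare.

*Step 3: a martingale approximation.* The second-order inequality shows that the group terms are nearly martingale differences. The first-order inequality shows that their conditional variances are stable. The leading errors form geometric series over the rounds, which is why the condition $K=o(s)$ needs no extra factor of $T$.

## 5 Conclusion

Under unrestricted carryover, an experiment can afford only logarithmically many regroupings. Discarding histories that are not fresh doubles the number of rounds over which the usual interval covers the PAME. The butterfly schedule doubles the number of rounds over which the PAME can be estimated at all.

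These thresholds are worst-case statements. An experiment that exceeds them may still be informative, but its analysis then rests on assumptions about how influence spreads or fades. Two questions remain open here: whether the exponent $2/5$ in Theorem 1 can be raised to $1$, and whether one session per arm suffices to estimate the variance throughout the range $K=o(\sqrt S)$.

## A Appendix

Throughout, $C$ denotes constants depending only on $M$, $\|\cdot\|$ is the $L^2$ norm, and $\operatorname{avg}$ is a uniform average. Sections A.1 and A.2 concern one session whose units $\xi_1,\dots,\xi_S$ are independent uniform draws from $\mathcal U$.

### A.1 Set up and variance inequalities

Arrange $S$ seats at $G=S/M$ tables of size $M$. In round 0, participant $a$ occupies seat $a$. Let $\pi_t(a)$ be the previous seat of the person who occupies seat $a$ in round $t$. Taking $\pi_1,\dots,\pi_T$ to be independent uniform permutations produces random regrouping.

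Write $H_a^t$ for the history of the occupant of seat $a$ in round $t$. In Sections A.1 and A.2, leaves also record participant numbers, so $H_a^0=(a,\xi_a)$. This only enlarges the class of functions $y$.

Fix $t$ and a set $J$ of round-$t$ seats. Define sets $J_t,\dots,J_0$ as follows:

- $J_t$ is the union of the tables that meet $J$;
- $J_{r-1}$ is the union of the tables that meet $\pi_r(J_r)$, for $r=t,\dots,2$;
- $J_0=\pi_1(J_1)$. If $t=0$, we put $J_0=J$.

Write $\pi_0=\xi$ and call $\pi_0,\dots,\pi_t$ the *layers*. A random variable is *$J$-local* if it is a function of the restrictions $\pi_r|_{J_r}$, $0\le r\le t$. The histories $H_a^t$ with $a\in J$ are $J$-local. We write $\mathcal C_a$ for these restrictions when $J=\{a\}$.

Note that $J_r=\bigcup_{a\in J}\{a\}_r$. Following a seat forward in time shows that it belongs to $\{a\}_r$ for at most $M^t$ seats $a$.

**Lemma 1 (Localizing the variance).** *There are a measure $\lambda$ on a set $\Theta$, sets $\mathcal D(\theta)$ of at most $2M^t$ seats, and a linear map $\nabla$ from functions of the layers to functions on $\Theta$, such that*
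$$\operatorname{Var}f=\int(\nabla f)^2\,d\lambda,$$
*and $\nabla f(\theta)=0$ whenever $f$ is $J$-local and $J\cap\mathcal D(\theta)=\emptyset$. The same holds conditionally on $\mathcal C_a$, with "$(J\cup\{a\})$-local" in place of "$J$-local".*

*Proof.* Put $f_r=E[f\mid\pi_t,\dots,\pi_r]$. Then
$$\operatorname{Var}f=\sum_{r=0}^tE\operatorname{Var}(f_r\mid\pi_t,\dots,\pi_{r+1}).$$
Given $\pi_t,\dots,\pi_{r+1}$, the set $J_r$ is fixed. If $f$ is $J$-local, then $f_r$ depends on $\pi_r$ only through $\pi_r|_{J_r}$.

Run a Markov chain on layer $r$. For $r\ge1$, each pair of entries is swapped at rate one. For $r=0$, each entry is redrawn at rate one. The chain is reversible and irreducible. Let $P_\sigma$ be its semigroup. Differentiating $E(P_\sigma g)^2$ in $\sigma$ gives
$$\operatorname{Var}g=\int_0^\infty\sum_{\text{moves}}E\big[P_\sigma g(\pi_r')-P_\sigma g(\pi_r)\big]^2d\sigma,$$
where $\pi_r'$ is the layer after the move.

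The restriction of the layer to any fixed set of seats is itself a Markov chain. This is clear for $r=0$. For $r\ge1$ it holds because swapping each pair of positions at rate one is the same as swapping each pair of values at rate one. Hence $P_\sigma$ preserves functions of $\pi_r|_{J_r}$.

Let $\theta$ list $r$, $\sigma$, the layers $\pi_t,\dots,\pi_r$ and the move, with the measure given by the two displays. Put $\nabla f(\theta)=P_\sigma f_r(\pi_r')-P_\sigma f_r(\pi_r)$. Let $\mathcal D(\theta)$ consist of the seats $c$ for which $\{c\}_r$ contains a moved entry. At most two entries move, so $|\mathcal D(\theta)|\le2M^t$. If $J$ misses $\mathcal D(\theta)$, the move leaves $\pi_r|_{J_r}$ unchanged, and so $\nabla f(\theta)=0$.

Conditioning on $\mathcal C_a$ fixes each layer on a given set. The layers remain independent, and each is uniform subject to its constraint. The same proof applies with moves among the free entries. ∎

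**Lemma 2 (Variance inequalities).** *Let $1\le d\le M$. For each $d$-set $J$ of round-$t$ seats, let $\phi_J$ be $J$-local. Put*
$$\bar\phi=\operatorname{avg}_J\phi_J,\quad \bar\phi_a=\operatorname{avg}_{J\ni a}\phi_J,\quad \|\phi\|^2=\operatorname{avg}_JE\phi_J^2,\quad \delta=M^t/S.$$
*Then:*

*(a) $\operatorname{Var}\bar\phi\le2d\delta\|\phi\|^2$;*

*(b) $\operatorname{avg}_aE\operatorname{Var}(\bar\phi_a\mid\mathcal C_a)\le2d\delta\|\phi\|^2$;*

*(c) $\operatorname{Var}\bar\phi\le C\delta\operatorname{avg}_aE\bar\phi_a^2+C\delta^2\|\phi\|^2$.*

*Proof.* At most a fraction $2d\delta$ of the sets $J$ meet $\mathcal D=\mathcal D(\theta)$. By Cauchy–Schwarz, $(\nabla\bar\phi)^2\le2d\delta\operatorname{avg}_J(\nabla\phi_J)^2$. Integrating gives (a). The conditional form of Lemma 1, applied to the sets $J\setminus\{a\}$, gives (b) in the same way.

For (c), let $n_J=|J\cap\mathcal D|$. Since $\nabla\phi_J=0$ when $n_J=0$, we have $\nabla\phi_J=n_J\nabla\phi_J-(n_J-1)_+\nabla\phi_J$. Averaging over $J$ yields
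$$\nabla\bar\phi=\frac dS\sum_{a\in\mathcal D}\nabla\bar\phi_a-\operatorname{avg}_J(n_J-1)_+\nabla\phi_J .$$
The square of the first term is at most $2d^2\delta\operatorname{avg}_a(\nabla\bar\phi_a)^2$. Also,
$$\operatorname{avg}_J(n_J-1)_+^2\le\operatorname{avg}_Jn_J(n_J-1)\le(2d\delta)^2,$$
so the square of the second term is at most $(2d\delta)^2\operatorname{avg}_J(\nabla\phi_J)^2$. Integrating gives (c). ∎

**Lemma 3 (Freshness).** *Let $M^t\le S$, and let $q_t$ be the probability that a round-$t$ history involves $M^t$ distinct participants, so that $q=q_T$. Then*
$$q_t=\prod_{r=1}^{t-1}\prod_{j=0}^{M^r-1}\Big(1-\frac{j(M-1)}{S-j}\Big)>0,\qquad 1-q_t\le \frac{M^{2t}}S .$$
*As $t\to\infty$,*
$$-\log q_t\ge(1+o(1))\frac{M^{2t}}{2(M+1)S},$$
*with asymptotic equality if $M^t=o(S)$.*

*Proof.* The event requires that, for each $r<t$, the $M^r$ ancestors in round $t-r+1$ come from distinct tables of round $t-r$. Once $j$ of them occupy distinct tables, the next finds a new table with probability $(S-jM)/(S-j)$. This gives the product.

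Since $j<S/M$, the ratio $j(M-1)/(S-j)$ lies between $j(M-1)/S$ and $jM/S$. It is uniformly asymptotic to the former, and tends to zero, if $M^t=o(S)$. Finally, $\sum_{r<t}\sum_{j<M^r}j$ is at most $M^{2t}/\{2(M^2-1)\}$, and is asymptotic to this bound. ∎

### A.2 Proof of Theorem 1

Lemma 2(a) with $d=1$ gives $s^2\le2KS$. Put $\varepsilon=K/s$. We may assume that $\varepsilon$ is smaller than a constant depending on $M$, since otherwise the theorem is trivial. Then $K\le s\le S$, and
$$\varepsilon^2\ge K/(2S)\ge1/S. \tag{2}$$
In particular, $S$ is large. When discussing round $t$, we write $k=M^t$.

**Backward projection.** Let $H_{(1)},\dots,H_{(M)}$ be the round-$(t-1)$ histories of $M$ distinct participants chosen uniformly at random. They are exchangeable. Moreover, $(H_{(1)};\{H_{(2)},\dots,H_{(M)}\})$ is distributed as the round-$t$ history of a random participant. Norms of functions of histories refer to these laws.

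Start from $v_T=y-EW/S$. For $t=T,\dots,1$, define
$$V_t(h_1,\dots,h_M)=\sum_{j=1}^Mv_t\big(h_j;\{h_l\}_{l\ne j}\big),$$
$$v_{t-1}(h)=E[V_t\mid H_{(1)}=h],\qquad \psi_t=V_t-\sum_{j=1}^Mv_{t-1}(h_j).$$
All these functions have mean zero. By induction,
$$|v_t|\le2K/k,\qquad|\psi_t|\le CK/k. \tag{3}$$
Let $X_{t,g}$ be $\psi_t$ evaluated at the histories brought to table $g$ in round $t$. Then $\sum_av_t(H_a^t)=\sum_av_{t-1}(H_a^{t-1})+\sum_gX_{t,g}$. Telescoping gives
$$W-EW=\sum_av_0(H_a^0)+\sum_{t=1}^T\sum_{g=1}^GX_{t,g}. \tag{4}$$

**Second moments.** The operator $Qf(h)=E[f(H_{(2)})\mid H_{(1)}=h]$ is self-adjoint and preserves mean-zero functions. For such $f$, Lemma 2(a) at round $t-1$ gives
$$0\le\|f\|^2+(S-1)\langle f,Qf\rangle=\frac1S\operatorname{Var}\sum_af(H_a^{t-1})\le k\|f\|^2.$$
Since $2\le k\le S$, it follows that $Q$ has norm at most $k/S$ on mean-zero functions. By exchangeability,
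$$\|v_{t-1}\|^2=E\Big[v_t\big(H_{(1)};\{H_{(l)}\}_{l\ge2}\big)\sum_jv_{t-1}(H_{(j)})\Big]\le\|v_t\|\,\|v_{t-1}\|\sqrt{M(1+Mk/S)}.$$
Iterating, and using $\sum_tM^t\le2S$, we obtain
$$\|v_t\|^2\le CK/k,\qquad\|\psi_t\|^2\le CK/k. \tag{5}$$

Now put $\phi_J=\psi_t\big((H_a^{t-1})_{a\in J}\big)$ for $M$-sets $J$ of round-$(t-1)$ seats. Given $\mathcal C_a$, the partitions of the participants are independent and uniform, subject to containing the groups recorded in $H_a^{t-1}$. The unrecorded units remain independent uniform draws. This is also their law given $H_a^{t-1}$ alone. Therefore
$$E[\bar\phi_a\mid\mathcal C_a]=E[\psi_t\mid H_{(1)}=H_a^{t-1}]=-(M-1)\,Qv_{t-1}(H_a^{t-1}).$$
Lemma 2(b) and (5) now give
$$\operatorname{avg}_aE\bar\phi_a^2\le C\frac kS\|\psi_t\|^2+C\frac{k^2}{S^2}\|v_{t-1}\|^2\le C\frac KS. \tag{6}$$
Since $E\bar\phi=0$, Lemma 2(c) gives
$$E\bar\phi^2\le CkK/S^2. \tag{7}$$

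**The drift.** Reveal $\xi_1,\dots,\xi_S$, and then reveal each round table by table. Let $\mathcal F_{t-1}$ be the information at the end of round $t-1$. Let $m_{t,g}$ and $u_{t,g}$ be the conditional means of $X_{t,g}$ and $X_{t,g}^2$ just before table $g$ is filled.

At that point $j=G-g+1$ tables remain. The unseated participants form a uniformly random pool of size $Mj$, independent of $\mathcal F_{t-1}$. The quantity $m_{t,g}$ is the average of $\phi_J$ over the $M$-subsets of this pool. We claim that
$$E[m_{t,g}^2\mid\mathcal F_{t-1}]\le C\big(\bar\phi^2+\zeta_1/j+\zeta/j^2\big), \tag{8}$$
where $\zeta_1=\operatorname{avg}_a\bar\phi_a^2$ and $\zeta=\operatorname{avg}_J\phi_J^2\ge\zeta_1$.

To prove this, let $\gamma_d$ be the average of $\phi_J\phi_{J'}$ over pairs with $|J\cap J'|=d$. Then $|\gamma_d|\le\zeta$. By symmetry, each of the following is a convex combination of the $\gamma_d$.

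- The quantity $\zeta_1$ puts no weight on $d=0$ and weight $O(1/S)$ on $d\ge2$. Hence $|\gamma_1|\le\zeta_1+C\zeta/S$.
- The quantity $\bar\phi^2$ puts weight $O(1/S)$ on $d=1$ and $O(1/S^2)$ on $d\ge2$. Hence $|\gamma_0|\le C(\bar\phi^2+\zeta_1/S+\zeta/S^2)$.
- The left side of (8) puts weight $O(1/j)$ on $d=1$ and $O(1/j^2)$ on $d\ge2$.

Combining these proves (8). The argument applies to any array $(\phi_J)$.

By (6)–(8),
$$\|m_{t,g}\|\le C\Big(\frac{\sqrt{kK}}S+\sqrt{\frac K{Sj}}+\frac{\|\psi_t\|}j\Big).$$
Define
$$\rho=\sum_{t,g}\|m_{t,g}\|,\qquad \omega^2=\sum_a\operatorname{Var}v_0(H_a^0)+G\sum_t\|\psi_t\|^2.$$
We have $\sum_t\|\psi_t\|\le\omega\sqrt{T/G}$ and $T\le\log_2S$. Summing over $j$ and $t$, and then using (2), gives
$$\rho\le C\sum_t\big(\sqrt{M^tK}+\|\psi_t\|\log S\big)\le CK+C\omega\frac{(\log S)^{3/2}}{\sqrt S}\le C\varepsilon^{3/5}(s+\omega). \tag{9}$$

Let $\Lambda$ be the terminal value of the martingale whose differences are the centered variables $v_0(H_a^0)$, followed by the $X_{t,g}-m_{t,g}$. Since $\sum_aEv_0(H_a^0)=0$, identity (4) becomes
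$$W-EW=\Lambda+\sum_{t,g}m_{t,g}.$$
Put $b^2=E\Lambda^2=\omega^2-\sum_{t,g}\|m_{t,g}\|^2$. Then $|s-b|\le\rho$ and $|\omega-b|\le\rho$, so $\omega\le s+2\rho$. For small $\varepsilon$, (9) therefore implies
$$\rho\le C\varepsilon^{3/5}s,\qquad b\ge s/2,\qquad\omega\le2s. \tag{10}$$

**The conditional variances.** Apply (8) to the mean-zero array $\phi_J^2-\|\psi_t\|^2$, and bound its first term by Lemma 2(a). Together with (3), this gives
$$\operatorname{Var}u_{t,g}\le C\Big(\frac kS+\frac1j\Big)E\psi_t^4\le C\Big(\frac kS+\frac1j\Big)\frac{K^2}{k^2}\|\psi_t\|^2.$$
Consequently
$$\sum_g\operatorname{sd}(u_{t,g})\le CK\sqrt{S/k}\,\|\psi_t\|\le CK\omega M^{-t/2}.$$
The predictable quadratic variation $\langle\Lambda\rangle$ equals a constant plus $\sum_{t,g}(u_{t,g}-m_{t,g}^2)$. By (3), $\|m_{t,g}^2\|\le CK\|m_{t,g}\|$. Hence
$$\operatorname{sd}\langle\Lambda\rangle\le CK(\omega+\rho)\le CKs. \tag{11}$$

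**Normal approximation.** We use the theorem of Heyde and Brown (1970) in its fourth-moment form. If martingale differences $\Delta_i$ have sum $\Lambda$ and $b^2=E\Lambda^2$, then for an absolute constant $C_0$,
$$\sup_x|P(\Lambda\le bx)-\Phi(x)|\le C_0\Big(b^{-4}\sum_iE\Delta_i^4+b^{-4}\operatorname{Var}\langle\Lambda\rangle\Big)^{1/5}.$$
Here $|\Delta_i|\le CK$, so $\sum_iE\Delta_i^4\le CK^2b^2$. By (10) and (11), the right side is at most $C\varepsilon^{2/5}$.

Finally, $\|(W-EW)/s-\Lambda/b\|\le2\rho/s\le C\varepsilon^{3/5}$. By Chebyshev's inequality, these two variables differ by more than $\varepsilon^{2/5}$ with probability at most $C\varepsilon^{2/5}$. Since $\Phi$ is Lipschitz, the theorem follows. ∎

### A.3 Proof of Theorem 2

**Coupling.** Following FSW, we compare the actual design with independent sampling. Draw the $N$ units with replacement. They are distinct with probability at least $1-N^2/n$, and conditionally on this event they form a simple random sample. This has three consequences.

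1. Probabilities under the two schemes differ by $o(1)$.
2. The variance of a statistic under the actual design is at most $1+o(1)$ times its variance under replacement.
3. The mean of a bounded function of one history changes by $O(K^2/n)$, because a history involves at most $K$ draws.

**Sufficiency.** Suppose $K^2/S\to0$, so that $q\to1$. For the plain mean, take $y(h)=Y(z,h)-\mu_S(z)$. For the fresh mean, take $y(h)=\mathbf 1\{h\text{ fresh}\}\{Y(z,h)-\mu(z)\}$.

Under replacement, the $2L$ session totals are independent, with means $O(SK^2/n)=o(1)$. Let $s_z^2$ be their variance in arm $z$, and put $s^2=s_1^2+s_0^2$. By Assumption 2, $s^2/S$ is bounded away from zero, so $K/s\to0$.

Along any subsequence on which $s_z/s$ converges, either $s_z/s\to0$ or $K/s_z\to0$. In the first case the totals of arm $z$ are negligible. In the second, Theorem 1 applies to them. The $L$ treated-minus-control differences of totals, divided by $s$, thus converge to independent standard normals.

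By Markov's inequality, $\sum_iF_i/S\to1$ in probability in each session. Hence the variables $S(D_\ell-\tau)/s$ have the same joint limit, where $\tau=\tau_S$ for plain means and $\tau=\tau_{\rm PAME}$ for fresh means. The studentized statistic converges to $t_{L-1}$. This proves sufficiency in (a) and (c).

If $K^4/S\to0$, then (1) gives $S|\tau_S-\tau_{\rm PAME}|/s\le2K^2/s\to0$. This proves sufficiency in (b).

**Necessity in (a) and (c).** Pass to a subsequence on which $K^2/S$ is bounded away from zero. Let $t\le T$ be largest with $M^{2t}\le S/2$. Then $M^t\asymp\sqrt S$ and $q_t\ge1/2$.

Fix $0<\nu<1-\alpha$ and call $\lceil\nu n/N\rceil$ units *instigators*. Let $I(h)$ indicate that some leaf of $h$ is an instigator. Set $Y(z,h)=zI(h)$. Whichever estimand $\tau$ is targeted,
$$\tau\ge\tfrac12\big\{1-(1-\nu/N)^{M^t}\big\}\ge cS^{-1/2}$$
for some $c>0$. With probability at least $1-\nu-o(1)$, no instigator is sampled, and the interval is $\{0\}$. Its coverage is thus at most $\nu+o(1)$.

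On that event, which is independent of the schedule, $W_1=-\tau\sum_iw_i$. Since $EW_1=0$ and $E\sum_iw_i=S$, we get $\operatorname{Var}W_1\ge(1-\nu-o(1))\tau^2S^2$. So Assumption 2 holds.

When $K\asymp\sqrt S$, the same example has $K=O(s)$ and an atom of mass at least $1-\nu-o(1)$, with or without replacement. This shows that $K=O(s)$ does not suffice for normality in Theorem 1.

**Necessity in (b).** Pass to a subsequence on which $K^4/S$ is bounded away from zero. Let $t\le T$ be largest with $M^{4t}\le S$. By Lemma 3, $\sqrt S(1-q_t)\to\beta\in(0,\infty)$ along a further subsequence. Set
$$Y(z,h)=\chi(h)+\frac z2\,\mathbf 1\{\text{the owner's round-}t\text{ history is not fresh}\}.$$
Then $\tau_{\rm PAME}=0$, and the control arm ensures Assumption 2.

Let $B$ count the members of a session whose round-$t$ history is not fresh. This count depends only on the schedule. Lemma 2(a) gives $\operatorname{Var}B\le2M^tS(1-q_t)=O(S^{3/4})$, so $B/\sqrt S\to\beta$ in probability.

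The variables $\sqrt S\,D_\ell$ therefore converge to independent $\mathcal N(\beta/2,1/8)$ variables. The studentized statistic has a noncentral $t$ limit, and the limiting coverage is strictly below $1-\alpha$. ∎

### A.4 Proof of Theorem 3

**Part (a).** We use a rare-event argument in the manner of Bahadur and Savage (1956). Take instigators as above, with $\nu=(1-2\alpha)/2$. Compare the interference-free population with $Y(z,h)=\chi(h)+zI(h)/2$. The PAME of the latter is
$$\tau\ge\tfrac12\big\{1-(1-\nu/N)^K\big\}\ge\nu K/(4N).$$
The two populations produce identical data unless an instigator is sampled, which has probability at most $\nu+o(1)$. In the interference-free population, the interval therefore contains both $0$ and $\tau$ with probability at least $1-2\alpha-\nu-o(1)=\nu-o(1)$.

**Part (b).** Under the first condition, Lemma 3 gives $q\ge S^{-(1-\eta)/2-o(1)}$, so $Sq/K\to\infty$. The count $\sum_iF_i$ has mean $Sq$ and, by Lemma 2(a), variance at most $2KSq$. It is therefore $(1+o_P(1))Sq$.

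Under replacement, $\sum_i\mathbf 1\{H_i^T\text{ fresh}\}\{Y_i-\mu(z)\}$ has mean zero and variance at most $2KSq$. It is therefore $o_P(Sq)$ under both sampling schemes, uniformly over populations. Taking the ratio proves consistency.

Under the second condition, Lemma 3 gives $Nq\to0$. With probability tending to one, no history is fresh. The populations $Y\equiv0$ and $Y(z,h)=z\mathbf 1\{h\text{ fresh}\}$ then produce identical data, although their PAMEs are $0$ and $1$.

**Part (c).** We apply Le Cam's two-point method. Put $\kappa=\frac12\sqrt{K/N}$, $p_0=1/(2K)$ and $p_1=(1+\kappa)p_0$. Under hypothesis $j\in\{0,1\}$, choose $\lceil p_jn\rceil$ instigators uniformly at random, and set $Y(z,h)=zI(h)$.

The PAME does not depend on which units are chosen, and equals $1-(1-p_j)^K+O(K^2/n)$. The error term is $o(\kappa)$. Moreover,
$$(1-p_0)^K-(1-p_1)^K\ge K\kappa p_0(1-Kp_1)\ge\kappa/8.$$
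For large $N$, the two PAMEs thus differ by more than $\frac1{20}\sqrt{K/N}$.

The data depend on the hypothesis only through the instigator indicators of the $N$ sampled units. These are independent of the sampled identities and the schedule. Their law is within $o(1)$ in total variation of $N$ independent Bernoulli$(p_j)$ draws. The Kullback–Leibler divergence between the two product laws is at most
$$\frac{N(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{N\kappa^2}K=\frac14.$$
By Pinsker's inequality, the two laws of the data are within $8^{-1/2}+o(1)<1/2$ in total variation. Under one of the hypotheses, any estimator therefore errs by at least half the gap with probability at least $1/4$. The same then holds for some fixed set of instigators.

In Design Case B, every history is uniform over fresh histories, so $\hat\tau$ is unbiased. Redefine $Y(z,h)=\mu(z)$ on all other histories, which never occur in this design. Under replacement, the session means are then independent, lie in $[0,1]$, and have means $\mu(z)$. Hence $\operatorname{Var}\hat\tau\le1/(2L)=K/N$ under replacement.

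The $D_\ell$ are also independent, identically distributed and bounded under replacement. If $L\operatorname{Var}D_1\to\infty$, Lindeberg's theorem gives asymptotic normality, and Chebyshev's inequality gives $\hat V/\operatorname{Var}\hat\tau\to1$ in probability. The coupling of Section A.3 transfers the variance bound and the coverage statement to the actual design. ∎
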